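# Random Initialization Suffices: Logarithmic-Time Global Convergence of Gradient Descent in Nonconvex Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Chi, Fan and Ma proved that vanilla gradient descent, started at random, solves Gaussian phase retrieval in $O(\log n+\log(1/\varepsilon))$ iterations. They asked whether other nonconvex estimation problems behave in the same way. We show that the phenomenon is general. Suppose that the population risk is a real-analytic function of a fixed number of overlaps, and that the empirical gradient and Hessian are close to their population versions. Then randomly initialized gradient descent comes near a second-order critical point within $O(\log n)$ iterations. Nothing is assumed about the saddle points, and no noise is added after the start.

We deduce that the unmodified algorithm solves positive semidefinite matrix completion and systems of quadratic equations of every fixed rank, from $O(n\log^5n)$ samples and in $O(\log n+\log(1/\varepsilon))$ iterations. The stepsize is constant and the initial point has the same scale as the truth. For losses of bounded curvature with a Morse–Bott population risk, the general theorem needs only $O(n)$ samples. The proofs combine a volume estimate for initial points that stall with a data-dependent norm that certifies incoherence.

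## 1 Introduction

Many estimation problems ask for a matrix $U\in\mathbb R^{n\times r}$, with $n$ large and $r$ small, and are solved by minimizing a nonconvex empirical loss $f$. Two examples will recur. In both we write $M=UU^\top$ and measure the error by $\operatorname{dist}(X,U)=\min_O\|X-UO\|_F$, where $O$ ranges over orthogonal matrices.

- **(Q) Quadratic equations.** One observes $y_i=\|U^\top a_i\|_2^2$ for $i\le m$, with $a_i$ i.i.d. $\mathcal N(0,I_n)$, and sets
$$f(X)=\frac1{8m}\sum_{i=1}^m\big(\|X^\top a_i\|_2^2-y_i\big)^2 .$$
For $r=1$ this is phase retrieval. For larger $r$ it is the training loss of a network with $r$ quadratic neurons.

- **(M) Matrix completion.** Each entry $M_{ij}=M_{ji}$, $i\le j$, is revealed independently with probability $p$. With $\Omega$ the set of revealed positions,
$$f(X)=\frac1{4p}\sum_{(i,j)\in\Omega}(XX^\top-M)_{ij}^2 .$$

### 1.1 Gradient descent and the population risk

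We study gradient descent (GD) with a constant stepsize:
$$X^{t+1}=X^t-\eta\nabla f(X^t).\tag{1}$$
In both examples the population risk $F=\mathbb Ef$ is
$$F(X)=\tfrac14\|XX^\top-M\|_F^2+\tfrac\beta4\big[\operatorname{tr}(XX^\top-M)\big]^2,\tag{2}$$
with $\beta=1/2$ in (Q) and $\beta=0$ in (M). It depends on $X$ only through the overlaps $U^\top X$ and $X^\top X$. The following definition isolates this structure. Fix a radius $R$ and let $\mathcal B=\{X:\|X\|_F\le R\}$.

**Definition 1.** Fix integers $k\ge0$ and $r\ge1$, and put $n_0=k+4r$. An *invariant risk* is a sequence of $C^3$ functions $F_n:\mathbb R^{n\times r}\to\mathbb R$, $n\ge n_0$, such that:

- $F_n(OX)=F_n(X)$ for every orthogonal $O$ fixing $e_1,\dots,e_k$;
- $F_{n+1}$ restricts to $F_n$ on matrices whose last row is zero.

It is *analytic* if $F_{n_0}$ is real analytic. It is *gapped* if the negative Hessian eigenvalues of $F_{n_0}$ at its critical points in $\mathcal B$ are bounded away from zero.

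We drop the subscript $n$. A change of basis lets us replace $e_1,\dots,e_k$ by any orthonormal system. Every Morse–Bott risk is gapped, since its critical set is locally a manifold along which the Hessian has constant rank. A *second-order critical point* is a point where $\nabla F=0$ and $\nabla^2F\succeq0$.

### 1.2 Is a random start enough?

Generic theory gives no useful rate. GD avoids strict saddles almost surely [16], but it can need exponential time to do so [6]. The standard remedy is to inject noise along the way [7, 12].

Chen, Chi, Fan and Ma [4] showed that phase retrieval needs no such remedy. For (Q) with $r=1$ and $m\gtrsim n\log^{13}m$, GD leaves the saddle region in $O(\log n)$ iterations. Their proof follows the signal coordinate from its initial size $n^{-1/2}$, using three families of auxiliary trajectories adapted to that model. They expected similar behavior elsewhere, and named low-rank recovery and neural networks among the candidates. We ask which property of an estimation problem is responsible for the logarithmic time.

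### 1.3 Main findings

The answer is the symmetry in Definition 1, together with mild regularity. Let $L$ bound $\|\nabla^2F\|$ on $\mathcal B$. By Lemma 3 below, $L$ can be chosen independently of $n$.

**Theorem 1.** *Fix an invariant risk $F$, numbers $R,\zeta>0$ and a stepsize $0<\eta\le1/(4L)$. There are constants $c,C>0$, independent of $n$, with the following property.*

*Let $\mathcal G\subseteq\mathcal B$ be closed and convex. Let $f$ be a $C^2$ function whose Hessian is $n^{10}$-Lipschitz on $\mathcal G$ and satisfies $\|\nabla^2f-\nabla^2F\|\le c$ there. Assume one of the following:*

*(a) $F$ is analytic, and $\|\nabla f-\nabla F\|_F\le c/\log n$ on $\mathcal G$;*

*(b) $F$ is gapped, and $\|\nabla f-\nabla F\|_F\le c$ on $\mathcal G$.*

*Let $X^0=\bar X+\sigma G$, where $\bar X$ is arbitrary, $\sigma\ge n^{-10}$, and $G$ has i.i.d. standard Gaussian entries. With probability at least $1-n^{-10}$, some iterate $X^t$ with $t\le C\log n$ is either outside $\mathcal G$ or within distance $\zeta$ of a second-order critical point of $F$.*

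Here $f$ is deterministic and may be chosen adversarially. Theorem 4 gives a version with explicit constants and no symmetry.

In our applications we prove that the iterates stay in a suitable $\mathcal G$. Throughout, $n$ is large, $m\le n^{10}$, and $X^0$ is independent of the data. Besides (Q) and (M), we consider a truncated loss.

- **(T) Truncated quadratic equations.** Multiply the $i$th summand in (Q) by $\chi\big((\|X^\top a_i\|_2^2+y_i)/S\big)$. Here $\chi$ is a fixed smooth function equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$.

**Theorem 2.** *Let $M$ have rank $r$, with nonzero eigenvalues in $[1/\kappa,1]$. In (M), assume that the corresponding unit eigenvectors have entries of magnitude at most $\sqrt{\mu/n}$. Let $X^0$ have i.i.d. $\mathcal N(0,1/n)$ entries, and let $\eta>0$ be a sufficiently small constant. There are constants $C,S$, depending only on $r,\kappa,\mu,\eta$, such that if*
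$$m\ge Cn\log^5n\ \text{ in (Q)},\qquad p\ge \frac{C\log^5n}{n}\ \text{ in (M)},\qquad m\ge Cn\ \text{ in (T)},$$
*then for some $T_0\le C\log n$, with probability $1-O(n^{-10})$,*
$$\operatorname{dist}(X^t,U)\le\Big(1-\frac{\eta}{4\kappa}\Big)^{t-T_0}\qquad\text{for all }t\ge T_0 .$$

The last result concerns Gaussian multi-index models. The pairs $(a_i,y_i)$ are i.i.d., with $a_i\sim\mathcal N(0,I_n)$. The law of $y_i$ given $a_i$ is a fixed function of $k$ coordinates of $a_i$ in some orthonormal basis. For $\lambda\ge0$ let
$$f(X)=\frac1m\sum_{i=1}^m\ell(X^\top a_i,y_i)+\frac\lambda2\|X\|_F^2 .\tag{3}$$
We assume that $\ell(\cdot,y)$ is $C^3$, and that $\ell(0,y)$, $\nabla\ell(0,y)$, $\nabla^2\ell$ and $\nabla^3\ell$ are uniformly bounded. Then $F=\mathbb Ef$ is an invariant risk.

**Theorem 3.** *Suppose that $\langle\nabla F(X),X\rangle>0$ whenever $\|X\|_F=R$, for some $R>\sqrt r$. Let $X^0$ have i.i.d. $\mathcal N(0,1/n)$ entries. For every $\zeta>0$ and every sufficiently small constant $\eta>0$ there is $C$ such that the following holds. Assume that $F$ is analytic and $m\ge Cn\log^3n$, or that $F$ is gapped and $m\ge Cn$. Then with probability $1-O(n^{-10})$, GD comes within $\zeta$ of a second-order critical point of $F$ in at most $C\log n$ iterations.*

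We record some consequences and limitations.

- *Higher rank and missing data.* To our knowledge, Theorem 2 is the first fast global convergence guarantee for (M), and for (Q) with $r>1$, from a random start of ordinary scale. It uses no regularizer, projection or sample splitting.
- *Phase retrieval.* For $r=1$ we recover the convergence guarantee of [4]. The factor $\log^{13}$ becomes $\log^5$, and the failure probability falls from $O(1/\sqrt{\log n})$ to $O(n^{-10})$.
- *Optimal orders.* The sample size in (T) has the optimal order in $n$. The $\log n$ iterations are needed even when $f=F$ in (2), because $U^\top X^t$ starts at size $n^{-1/2}$ and grows by a bounded factor per step.
- *No landscape computation.* The analytic case of Theorem 3 needs no knowledge of the critical points. For example, it covers first-layer training of any fixed-width network with sine activations, squared loss, bounded labels and $\lambda>0$. There $F$ is entire, and the ridge term dominates the gradient for large $R$.
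- *Constants.* We treat $r$ and $\kappa$ as fixed, and we do not obtain polynomial dependence on them.

## 2 Why does one random start suffice?

This section is informal. The proofs begin in Section 4.

### 2.1 Population dynamics

When $r>1$, the population trajectory may pass several saddle manifolds in turn. To follow it at finite $m$, one would have to control overlaps of size $n^{-1/2}$ while others are already of order one.

We use only a coarser fact: the trajectory can make substantial progress a bounded number of times. For a gapped risk, this holds because each step with a large gradient lowers the loss by a constant. For an analytic risk, it holds because the path has bounded length. By symmetry, neither bound depends on $n$.

### 2.2 How long a saddle can hold the iterates

The points that stay near a strict saddle for $N$ steps form a sheet of thickness $e^{-\Omega(N)}$. The danger is that the preceding $s$ steps have already pressed the distribution of the iterate into this sheet.

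Each step, however, distorts distances by only a bounded factor. On a cell of initial points of diameter $e^{-O(s)}/\mathrm{poly}(n)$, the first $s$ steps act almost as an invertible affine map. The sheet therefore pulls back to a negligible part of the cell once $N\ge C(s+\log n)$.

So each saddle multiplies the elapsed time by at most a constant. In the example of [6] the number of saddles grows with the dimension, and this recursion produces exponential time. Here it runs a bounded number of times and produces $O(\log n)$.

### 2.3 Key ingredient for incoherence: an invariant norm

In (Q) and (M) the Hessian concentrates only at incoherent points, so we must show that the iterates remain incoherent. Leave-one-out trajectories are hard to use, because saddles amplify their differences.

The sampling error in the gradient is a trilinear map $N$. We apply $N$ repeatedly, in all possible ways, to the columns of the truth and of the initial point. Only polynomially many of the resulting vectors matter. A leave-one-out argument that does not involve the dynamics shows that each is incoherent. Their convex hull, after rescaling, defines a norm in which $N$ is small, and the iterates stay bounded in this norm whichever saddles they visit.

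## 3 Related work

**Random initialization.** The closest work is [4]. Model-specific guarantees also exist for EM in two-component Gaussian mixtures [25] and for dictionary learning [9]. Han [10] studies long-time dynamics and universality in single-index models at large aspect ratios. Montanari and Wang [22] locate spectral transitions of the Hessian after a bounded number of GD steps at fixed $m/n$. Our results do not identify such thresholds.

**Spectral and small initialization.** From a spectral start, vanilla GD solves matrix completion [19] and rank-$r$ quadratic equations [17]. From a very small random start, GD first imitates the power method. This has been used for matrix sensing [23], for matrix completion [14, 20], and for truncated phase retrieval with $O(n)$ samples [15]. Several of these results have polynomial dependence on the rank, which ours lack. They do not cover a start of ordinary scale. The benign landscape theorem for matrix completion in [8] uses a regularizer.

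**Escaping saddles.** Jin et al. [12] couple two trajectories to show that the stuck region is thin, and leave it by a fresh perturbation. Lemma 1 combines their coupling with the classical invariant cone argument [13]. Our addition is to pull the thin set back to time zero, which makes the perturbation unnecessary. The Hessian Lipschitz constant of $f$ then enters only through a logarithm. This matters because it is polynomial in $n$ in our examples. Exit times from a single saddle, under conditions on the entry point, are studied in [5].

**Tools.** The path length argument goes back to Łojasiewicz [18]; see [1] for discrete iterations. Uniform convergence of gradients and Hessians was developed in [21]. Our leave-one-out estimates follow [19, 4]. Tree expansions of iterative algorithms appear in [2], and entrywise bounds for powers of the sampling error appear in [11].

## 4 Analysis

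We begin with a quantitative theorem that requires no symmetry.

**Assumption 1.** The functions $f,F:\mathbb R^D\to\mathbb R$ are $C^2$, and $\mathcal G$ is closed and convex. On $\mathcal G$, the Hessian of $F$ is $L_1$-Lipschitz, the Hessian of $f$ is $\rho$-Lipschitz, and
$$\|\nabla^2F\|\le L,\qquad\|\nabla f-\nabla F\|_2\le\theta/4,\qquad\|\nabla^2f-\nabla^2F\|\le\gamma/50 .$$
The parameters are positive and satisfy
$$\gamma\le L,\qquad L_1\le\rho,\qquad\theta\le\frac{\gamma^2}{500L_1},\qquad\eta\le\frac1{4L}.$$

Let $x^t$ be the GD iterates for $f$, started from $x^0\sim\mathcal N(\bar x,\sigma^2I_D)$. For $\delta\in(0,1)$ and an integer $K\ge1$, put
$$\Xi=1000\Big(\frac D\delta\Big)^2\Big(1+\frac{\theta\rho}{\gamma^2}+\frac{\theta}{\gamma\sigma}\Big),\qquad T_K=\Big(\frac{41L}\gamma\Big)^K\frac{\log\Xi}{\eta\gamma}.$$

**Theorem 4.** *Under Assumption 1, suppose that $\nabla^2F(x)$ has no eigenvalue in $(-2\gamma,-\gamma)$ whenever $x\in\mathcal G$ and $\|\nabla F(x)\|_2\le\theta$. Suppose that $\sup_{\mathcal G}f-\inf_{\mathcal G}f\le\Delta$, and let $K=\lfloor4\Delta/(\eta\theta^2)\rfloor+1$. With probability at least $1-2K\delta$, there is $t\le T_K$ such that either $x^t\notin\mathcal G$, or*
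$$\|\nabla F(x^t)\|_2\le\theta\quad\text{and}\quad\nabla^2F(x^t)\succeq-\gamma I .$$

### 4.1 Plan of the proof

1. Section 4.2 shows that a stall beginning at time $s$ is unlikely to last longer than $O(s+\log\Xi)$.
2. Section 4.3 shows that only boundedly many time windows can be free of stalls. This proves Theorems 4 and 1.
3. Sections 4.4 and 4.5 construct the region $\mathcal G$ for the statistical models.
4. Section 4.6 adds local linear convergence and proves Theorem 2.

### 4.2 Long stalls are unlikely

Assumption 1 is in force in this subsection. For $b\ge0$, let $\mathcal S_b$ be the set of $x\in\mathcal G$ such that:

- $\|\nabla F(x)\|_2\le\theta$;
- $\nabla^2F(x)$ has an eigenvalue $\le-b-\gamma$, and none in $(-b-\gamma,-b)$.

For $x\in\mathcal S_b$, let $P(x)$ be the spectral projector for the eigenvalues $\le-b-\gamma$.

**Lemma 1.** *Let $(x^t)_{t\le N}$ and $(\tilde x^t)_{t\le N}$ be GD trajectories contained in $\mathcal S_b$, and let $d_0=\tilde x^0-x^0$. Suppose that*
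$$\|d_0\|_2\le\frac{\gamma}{50L_1},\qquad\|(I-P(x^0))d_0\|_2\le\|P(x^0)d_0\|_2 .$$
*Then $\|d_0\|_2\le(6\theta/\gamma)e^{-\eta\gamma N/2}$.*

*Proof.* See Appendix B. ∎

**Lemma 2.** *Fix $b\ge0$ and integers $s\ge0$ and $N\ge 40Ls/\gamma+2\log\Xi/(\eta\gamma)$. Then*
$$\mathbb P\big(x^t\in\mathcal G\text{ for }t\le s,\ \text{ and }\ x^t\in\mathcal S_b\text{ for }s\le t\le s+N\big)\le2\delta .$$

*Proof.* See Appendix C. ∎

Define deterministic times by $t_0=0$ and
$$t_{j+1}=t_j+1+\Big\lceil\frac{40Lt_j}\gamma+\frac{2\log\Xi}{\eta\gamma}\Big\rceil .$$
Then $t_{j+1}\le(41L/\gamma)t_j+3\log\Xi/(\eta\gamma)$, so $t_K\le T_K$. Call $\{t_j,\dots,t_{j+1}-1\}$ the *$j$th window*. By Lemma 2, the probability that the trajectory stays in $\mathcal G$ until a given window, and spends that window in a given $\mathcal S_b$, is at most $2\delta$.

### 4.3 Counting windows

*Proof of Theorem 4.* Suppose that the conclusion fails. Then all iterates up to time $t_K$ lie in $\mathcal G$, and each of them with $\|\nabla F\|_2\le\theta$ lies in $\mathcal S_\gamma$. Since $\|\nabla^2f\|\le2L$ on the convex set $\mathcal G$,
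$$f(x^{t+1})\le f(x^t)-\tfrac34\eta\|\nabla f(x^t)\|_2^2,\qquad t<t_K .$$
A step with $\|\nabla F(x^t)\|_2>\theta$ thus lowers $f$ by at least $\eta\theta^2/4$. There are fewer than $K$ such steps, so one of the first $K$ windows is spent entirely in $\mathcal S_\gamma$. This has probability at most $2K\delta$. ∎

For invariant risks, all the parameters can be read off in dimension $n_0$.

**Lemma 3.** *Let $F$ be an invariant risk. The following hold with constants independent of $n$.*

*(i) The first three derivatives of $F$ are bounded on $\mathcal B$.*

*(ii) Every $X$ can be moved into $\mathbb R^{n_0\times r}$ by an orthogonal map fixing $e_1,\dots,e_k$. At points of $\mathbb R^{n_0\times r}$, the functions $F_n$ and $F_{n_0}$ have the same value, gradient norm and set of Hessian eigenvalues. This set has at most $q=(k+r+1)r$ elements.*

*(iii) For each $\zeta>0$ there is $\zeta'\in(0,L]$ such that every $X\in\mathcal B$ with $\|\nabla F(X)\|_F\le\zeta'$ and $\nabla^2F(X)\succeq-\zeta'I$ is within $\zeta$ of a second-order critical point.*

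*(iv) Suppose that $\langle\nabla F(X),X\rangle\ge2c_0>0$ for $R-c_0\le\|X\|_F\le R$, and that $\eta$ is small enough. If $X\in\mathcal B$ and $\|\nabla f(X)-\nabla F(X)\|_F\le c_0/R$, then $X-\eta\nabla f(X)\in\mathcal B$.*

*Proof.* See Appendix D. ∎

**Lemma 4.** *Let $F$ be an analytic invariant risk and let $\eta\le1/(4L)$. There is $C_1$, depending only on $F$ and $R$, with the following property. If $X^0,\dots,X^T\in\mathcal B$, and $\|\nabla f-\nabla F\|_F\le\epsilon$ at these points for some $\epsilon>0$, then*
$$\sum_{t<T}\|X^{t+1}-X^t\|_F\le C_1+20\eta\epsilon T .$$

*Proof.* See Appendix E. ∎

*Proof of Theorem 1.* Take $L_1$, $q$ and $\zeta'$ from Lemma 3, and put $D=nr$ and $\rho=\max\{n^{10},L_1\}$. In each case below, $\gamma$, $\theta$ and $K$ are independent of $n$ and $c$. With $\delta=n^{-10}/(2K(q+1))$ we then have $T_K\le C\log n$. Assumption 1 holds once $c$ is small enough.

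*Case (b).* Choose $\gamma\le\zeta'$ such that all negative Hessian eigenvalues at critical points in $\mathcal B$ are at most $-3\gamma$. By compactness in dimension $n_0$ and Lemma 3(ii), the spectral hypothesis of Theorem 4 holds for some $\theta\le\min\{\zeta',\gamma^2/(500L_1)\}$. The oscillation of $f$ on $\mathcal G$ is at most $2R\sup_{\mathcal G}\|\nabla f\|_F$, which is bounded by a constant. Theorem 4 and Lemma 3(iii) give the claim.

*Case (a).* Put
$$\gamma=\frac{\zeta'}{3(q+1)},\quad\theta=\min\Big\{\zeta',\frac{\gamma^2}{500L_1}\Big\},\quad\ell_0=\min\Big\{\frac{\eta\theta}2,\frac\gamma{L_1}\Big\},\quad K=\Big\lfloor\frac{C_1+1}{\ell_0}\Big\rfloor+1 .$$
Choose $c$ so small that $20\eta cT_K/\log n\le1$.

Suppose that the conclusion fails. By Lemma 4, there is $j<K$ such that the path from time $t_j$ to time $t_{j+1}$ has length at most $\ell_0$. Throughout the $j$th window $\|\nabla f\|_F\le\theta/2$, and hence $\|\nabla F\|_F\le\theta$. By Lemma 3(iii), the matrix $H=\nabla^2F(X^{t_j})$ has an eigenvalue below $-\zeta'$.

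One of the $q+1$ intervals $(-3(i+1)\gamma,-3i\gamma)$, $0\le i\le q$, contains no eigenvalue of $H$. During the window, the Hessian of $F$ stays within $\gamma$ of $H$. So the middle third of this interval remains free of eigenvalues, and the smallest eigenvalue remains to its left. The window is therefore spent in $\mathcal S_{(3i+1)\gamma}$. A union bound over $j$ and $i$ bounds the probability by $2K(q+1)\delta=n^{-10}$. ∎

### 4.4 Losses of bounded curvature

Write $\phi=m/n$, or $\phi=np$ in (M). The notation $\lesssim$ hides constants independent of $n$ and $\phi$.

**Lemma 5.** *Let $f$ be as in (3), and let $\phi$ exceed a large constant. With probability $1-O(n^{-10})$, the Hessian of $f$ is $n^{10}$-Lipschitz and*
$$\sup_{\mathcal B}\big(\|\nabla f-\nabla\mathbb Ef\|_F+\|\nabla^2f-\nabla^2\mathbb Ef\|\big)\lesssim\sqrt{\log\phi/\phi}.$$

*Proof.* See Appendix F. ∎

*Proof of Theorem 3.* By compactness in dimension $n_0$, the hypothesis of Lemma 3(iv) holds for some $c_0$. Since $R>\sqrt r$, we have $X^0\in\mathcal B$ with probability $1-O(n^{-10})$. On the event of Lemma 5, all iterates then stay in $\mathcal B$. The two sample size conditions give hypotheses (a) and (b) of Theorem 1, respectively. Apply that theorem conditionally on the data, with $\mathcal G=\mathcal B$. ∎

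### 4.5 Incoherence in low-rank recovery

From now on $F$ is the risk (2) and $R=4r+1$. Since
$$\langle\nabla F(X),X\rangle\ge\|X\|_F^4/r-(1+r)\|X\|_F^2,$$
Lemma 3(iv) applies with $c_0=1$.

**Lemma 6.** *The risk (2) is gapped, and its second-order critical points are exactly the matrices $UO$. If $O$ attains $\operatorname{dist}(X,U)$ and $E=X-UO$, then $\nabla^2F(UO)[E,E]\ge\|E\|_F^2/\kappa$.*

*Proof.* See Appendix G. ∎

In (Q) and (M) we have $\nabla f(X)=\mathcal A(XX^\top-M)X$, where respectively
$$\mathcal A(Z)=\frac1{2m}\sum_i(a_i^\top Za_i)a_ia_i^\top,\qquad\mathcal A(Z)_{ij}=p^{-1}Z_{ij}\mathbf 1_{\{(i,j)\in\Omega\}} .$$
Put $\mathcal N=\mathcal A-\mathbb E\mathcal A$, and define the trilinear map $N(x,y,z)=\mathcal N(xy^\top)z$.

**Lemma 7.** *Let $b_1,\dots,b_{2r}$ be fixed vectors with $\|b_j\|_2\le2$. In (M), assume also that $\|b_j\|_\infty\lesssim\sqrt{\log n/n}$. If $\phi\ge C\log^3n$, then with probability $1-O(n^{-10})$ there are a norm $\|\cdot\|_\sharp$ on $\mathbb R^n$ and a number $\epsilon\lesssim\sqrt{\log^3n/\phi}$ such that:*

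*(i) $\|b_j\|_\sharp\le1$ for all $j$, and $\|x\|_\sharp\le n\|x\|_2$ for all $x$;*

*(ii) $\|N(x,y,z)\|_\sharp\le\epsilon\|x\|_\sharp\|y\|_\sharp\|z\|_\sharp$;*

*(iii) the linear maps $N(x,y,\cdot)$, $N(x,\cdot,y)$ and $N(\cdot,x,y)$ have Euclidean operator norm at most $\epsilon\|x\|_\sharp\|y\|_\sharp$.*

*Proof.* See Appendix H. ∎

We take $b_1,\dots,b_r$ to be the unit eigenvectors of $M$ that span its range. Set $B=20\sqrt rR$ and
$$\mathcal G=\{X\in\mathcal B:\ \|Xe_j\|_\sharp\le B\text{ for all }j\le r\}.\tag{4}$$

**Lemma 8.** *On the set (4), $\|\nabla f-\nabla F\|_F+\|\nabla^2f-\nabla^2F\|\lesssim\epsilon$. Suppose that the singular values of $X^0$ lie in $[1/2,2]$, and that its columns have $\sharp$-norm at most $2$. If $T\ge1$, and $\eta$ and $\epsilon T$ are small enough in terms of $r$ and $\kappa$, then $X^0,\dots,X^T\in\mathcal G$.*

*Proof.* See Appendix I. ∎

### 4.6 The local stage and proof of Theorem 2

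*Step 1: constants.* Choose $L,L_1\ge1$ valid for all admissible $M$. Put $\zeta=1/(4\kappa L_1)$. Let $\eta\le1/(8\kappa L^2)$ be small enough for Lemmas 3(iv) and 8. By Lemma 6, Theorem 1(b) supplies a tolerance $c$ and a time $T_0=O(\log n)$.

These can be chosen uniformly over the spectrum of $M$. Indeed, apply Theorem 1(b) to one spectrum with accuracy $\zeta/2$. Its conclusion then holds for all nearby spectra, with tolerance $c/2$ and accuracy $\zeta$. Finitely many such neighborhoods cover $[1/\kappa,1]^r$.

We may assume that $c\le\min\{1/(4\kappa),1/R\}$. Put $T=T_0+\lceil(4\kappa/\eta)\log n\rceil$.

*Step 2: the region.* Write $X^0=\bar X+n^{-2}G$, where $\bar X$ and $G$ are independent Gaussian matrices with entry variances $n^{-1}-n^{-4}$ and $1$. We claim that, with probability $1-O(n^{-10})$, there is a closed convex set $\mathcal G\subseteq\mathcal B$ such that:

1. $\mathcal G$ depends only on the data and $\bar X$, and contains every $X$ with $\operatorname{dist}(X,U)\le1/n$;
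2. $f$ satisfies the hypotheses of Theorem 1(b) on $\mathcal G$;
3. $X^0,\dots,X^T\in\mathcal G$.

In (Q) and (M), let $b_{r+1},\dots,b_{2r}$ be the columns of $\bar X$, and use (4). Gaussian tail bounds give the hypotheses of Lemma 7. The columns of $UO$ have $\sharp$-norm at most $\sqrt r$, so Lemma 7(i) gives property 1.

With the stated probability, the columns of $n^{-2}G$ have length at most $1/n$, and the singular values of $X^0$ lie in $[1/2,2]$. The condition $\phi\ge C\log^5n$ makes $\epsilon T$ as small as we wish. Lemma 8 then gives property 3 and the closeness in property 2. On $\mathcal B$, the Hessian of $f$ has Lipschitz constant $\lesssim\|\mathcal A\|\lesssim n^2$.

In (T), take $\mathcal G=\mathcal B$. The first two directional derivatives of a summand are affected by truncation only when $\|X^\top a_i\|_2^2+y_i\ge S$. For $S\ge1$, with or without truncation, these derivatives have uniformly bounded second moments. By Cauchy–Schwarz, the gradient and Hessian of $\mathbb Ef$ are within $c/2$ of those of $F$ on $\mathcal B$ when $S$ is a large constant. Lemmas 5 and 3(iv) give the three properties.

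Now apply Theorem 1(b) conditionally on the data and $\bar X$, with $\sigma=n^{-2}$. Outside an event of probability $O(n^{-10})$, some $t\le T_0$ has $\operatorname{dist}(X^t,U)\le\zeta$.

*Step 3: contraction.* Let $X\in\mathcal G$ satisfy $\operatorname{dist}(X,U)\le\zeta$, and let $E=X-UO$ be as in Lemma 6. Since $\nabla f(UO)=0$, we have $\nabla f(X)=\bar HE$, where $\bar H$ is the average of $\nabla^2f$ over the segment from $UO$ to $X$. This segment lies in $\mathcal G$. Hence $\|\bar H\|\le2L$ and
$$\|\bar H-\nabla^2F(UO)\|\le c+L_1\zeta\le\frac1{2\kappa}.$$
By Lemma 6,
$$\|E-\eta\nabla f(X)\|_F^2\le\Big(1-\frac\eta\kappa+4\eta^2L^2\Big)\|E\|_F^2\le\Big(1-\frac\eta{2\kappa}\Big)\|E\|_F^2 .$$
So the distance contracts by the factor $1-\eta/(4\kappa)$ at every step up to time $T$. At that time it is at most $1/n$. By property 1, all later iterates lie in $\mathcal G$, and the contraction continues forever. ∎

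## 5 Discussions

Logarithmic-time convergence from a random start follows from the symmetry and regularity of the population risk, once the empirical gradient and Hessian are controlled along the path. Several questions remain.

- *Growing rank.* The bound $T_K$ is exponential in the number of windows. Polynomial dependence on $r$ in Theorem 2 would require information about how successive saddles are connected.
- *Logarithmic factors.* We have not optimized the factor $\log^5n$. We also do not know whether the analytic case of Theorem 3 holds with $m\asymp n$.
- *Other models.* Blind deconvolution with a Fourier design would need a new version of Lemma 7, since half of that design is deterministic.
- *Degenerate saddles.* In tensor problems the origin is typically a second-order critical point. Theorem 1 does not imply recovery there.

## References

[1] P.-A. Absil, R. Mahony, B. Andrews. Convergence of the iterates of descent methods for analytic cost functions. *SIAM J. Optim.*, 2005.

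[2] M. Bayati, M. Lelarge, A. Montanari. Universality in polytope phase transitions and message passing algorithms. *Ann. Appl. Probab.*, 2015.

[3] R. Bhatia. *Matrix Analysis*. Springer, 1997.

[4] Y. Chen, Y. Chi, J. Fan, C. Ma. Gradient descent with random initialization: fast global convergence for nonconvex phase retrieval. *Math. Program.*, 2019. arXiv:1803.07726.

[5] R. Dixit, M. Gürbüzbalaban, W. Bajwa. Exit time analysis for approximations of gradient descent trajectories around saddle points. *Inf. Inference*, 2023.

[6] S. Du, C. Jin, J. Lee, M. Jordan, B. Póczos, A. Singh. Gradient descent can take exponential time to escape saddle points. *NeurIPS*, 2017.

[7] R. Ge, F. Huang, C. Jin, Y. Yuan. Escaping from saddle points: online stochastic gradient for tensor decomposition. *COLT*, 2015.

[8] R. Ge, J. Lee, T. Ma. Matrix completion has no spurious local minimum. *NeurIPS*, 2016.

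[9] D. Gilboa, S. Buchanan, J. Wright. Efficient dictionary learning with gradient descent. *ICML*, 2019.

[10] Q. Han. Long-time dynamics and universality of nonconvex gradient descent. arXiv:2509.11426.

[11] P. Jain, P. Netrapalli. Fast exact matrix completion with finite samples. *COLT*, 2015.

[12] C. Jin, R. Ge, P. Netrapalli, S. Kakade, M. Jordan. How to escape saddle points efficiently. *ICML*, 2017.

[13] A. Katok, B. Hasselblatt. *Introduction to the Modern Theory of Dynamical Systems*. Cambridge, 1995.

[14] D. Kim, H. W. Chung. Rank-1 matrix completion with gradient descent and small random initialization. *NeurIPS*, 2023.

[15] F. Kovačević, H. C. Ji, D. Wu, M. Soltanolkotabi, M. Mondelli. Full-batch gradient descent outperforms one-pass SGD: sample complexity separation in single-index learning. arXiv:2602.02431.

[16] J. Lee, M. Simchowitz, M. Jordan, B. Recht. Gradient descent only converges to minimizers. *COLT*, 2016.

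[17] Y. Li, C. Ma, Y. Chen, Y. Chi. Nonconvex matrix factorization from rank-one measurements. *IEEE Trans. Inf. Theory*, 2021.

[18] S. Łojasiewicz. Une propriété topologique des sous-ensembles analytiques réels. In *Les Équations aux Dérivées Partielles*, CNRS, 1963.

[19] C. Ma, K. Wang, Y. Chi, Y. Chen. Implicit regularization in nonconvex statistical estimation. *Found. Comput. Math.*, 2020.

[20] J. Ma, S. Fattahi. Convergence of gradient descent with small initialization for unregularized matrix completion. *COLT*, 2024.

[21] S. Mei, Y. Bai, A. Montanari. The landscape of empirical risk for nonconvex losses. *Ann. Statist.*, 2018.

[22] A. Montanari, Z. Wang. Phase transitions for feature learning in neural networks. arXiv:2602.01434.

[23] D. Stöger, M. Soltanolkotabi. Small random initialization is akin to spectral learning. *NeurIPS*, 2021.

[24] R. Vershynin. *High-Dimensional Probability*. Cambridge, 2018.

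[25] Y. Wu, H. Zhou. Randomly initialized EM algorithm for two-component Gaussian mixture achieves near optimality in $O(\sqrt n)$ iterations. *Math. Stat. Learn.*, 2021.

## Appendix A. Preliminaries

We use the scalar and matrix Bernstein inequalities and standard covering bounds [24], together with four known facts.

**Fact 1** (Davis–Kahan; [3, Section VII.3]). Let $H,H'$ be symmetric matrices with no eigenvalues in a common open interval of length $\gamma$. Their spectral projectors for the eigenvalues to the left of this interval satisfy $\|P-P'\|\le2\|H-H'\|/\gamma$.

**Fact 2** (Łojasiewicz [18]). If $F$ is real analytic near $x_0$, there are $c>0$ and $a\in(0,1)$ such that $\|\nabla F(x)\|_2\ge c|F(x)-F(x_0)|^a$ near $x_0$.

**Fact 3** ([24, Section 7.3]). A standard Gaussian $s\times n$ matrix has norm at most $\sqrt s+\sqrt n+u$ with probability at least $1-2e^{-cu^2}$, for an absolute constant $c>0$.

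**Fact 4** ([4, Lemma 14]). Fix a large constant $c_2$, and let $m\ge Cn\log^3m$ with $m\le n^{10}$. With probability $1-O(n^{-10})$,
$$\Big\|\frac1m\sum_i(a_i^\top z)^2a_ia_i^\top-\|z\|_2^2I-2zz^\top\Big\|\lesssim\sqrt{\frac{n\log^3m}m}\,\|z\|_2^2$$
holds for all $z$ with $\max_i|a_i^\top z|\le c_2\sqrt{\log m}\,\|z\|_2$. The constants may depend on $c_2$.

By Fact 3, $\max_i\|a_i\|_2\le2\sqrt n$ with probability $1-O(n^{-10})$. We work on this event whenever the design is Gaussian.

## Appendix B. Proof of Lemma 1

Write $d_t=\tilde x^t-x^t$, $H_t=\nabla^2F(x^t)$ and $P_t=P(x^t)$. Put $\xi_t=\|P_td_t\|_2$ and $\omega_t=\|(I-P_t)d_t\|_2$. We prove by induction that
$$\omega_t\le\xi_t,\qquad\|d_t\|_2\le\frac\gamma{50L_1}.\tag{5}$$

Assume (5) at time $t$. Both points have population gradient of norm at most $\theta$, so
$$2\theta\ge\|H_td_t\|_2-L_1\|d_t\|_2^2\ge\Big(\frac1{\sqrt2}-\frac1{50}\Big)\gamma\|d_t\|_2 .$$
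Hence
$$\|d_t\|_2\le\frac{4\theta}\gamma\le\frac\gamma{125L_1}.\tag{6}$$

Let $t<N$. Averaging $\nabla^2f$ over the segment from $x^t$ to $\tilde x^t$ gives
$$\|d_{t+1}-(I-\eta H_t)d_t\|_2\le\frac{\eta\gamma}{25}\|d_t\|_2 .$$
In particular $\|d_{t+1}\|_2\le2\|d_t\|_2$. With (6), this proves the second part of (5) at time $t+1$.

Since $\|x^{t+1}-x^t\|_2\le5\eta\theta/4$, Fact 1 gives $\|P_{t+1}-P_t\|\le\eta\gamma/200$. The linearization error and the change of projector together contribute at most $\eta\gamma\|d_t\|_2/20\le\eta\gamma\xi_t/10$. The eigenvalues of $I-\eta H_t$ are at least $1+\eta b+\eta\gamma$ on the range of $P_t$, and lie in $[0,1+\eta b]$ on its orthogonal complement. Therefore
$$\xi_{t+1}\ge(1+\eta b+0.9\eta\gamma)\xi_t,\qquad\omega_{t+1}\le(1+\eta b+0.1\eta\gamma)\xi_t .$$
This completes the induction and gives $\xi_N\ge e^{\eta\gamma N/2}\xi_0$. The lemma follows from (6) at time $N$ and $\|d_0\|_2\le\sqrt2\,\xi_0$.

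## Appendix C. Proof of Lemma 2

Let $\mathcal E$ be the Borel set of initial points for which the event occurs. Put
$$\Gamma=e^{4\eta Ls},\qquad h=\Gamma^{-4}\min\Big\{\frac\gamma{50\rho},\frac{\sigma\delta}{2\sqrt D}\Big\}.$$
Partition $\mathbb R^D$ into cubes of diameter $h$. Fix a cube $\mathcal Q$ that meets $\mathcal E$, and a point $z^0\in\mathcal Q\cap\mathcal E$ with trajectory $(z^t)$.

**A direction at time zero.** If $\bar H$ is any average of Hessians of $f$ over $\mathcal G$, the eigenvalues of $I-\eta\bar H$ lie in $[e^{-4\eta L},e^{4\eta L}]$. Thus
$$J=(I-\eta\nabla^2f(z^{s-1}))\cdots(I-\eta\nabla^2f(z^0))$$
has singular values in $[\Gamma^{-1},\Gamma]$. Choose a unit vector $w$ such that $Jw$ lies in the range of $P(z^s)$.

**The set is thin in this direction.** Suppose that $x^0$ and $\tilde x^0=x^0+\alpha w$ both lie in $\mathcal Q\cap\mathcal E$. By convexity of $\mathcal G$, both trajectories stay within $\Gamma h$ of $(z^t)$ up to time $s$. Moreover $\tilde x^s-x^s=\alpha\tilde Jw$, where $\tilde J$ is defined like $J$, using the average Hessians over the segments $[x^t,\tilde x^t]$.

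Telescoping the products and using $\eta s\le\Gamma/L$, we get
$$\|\tilde J-J\|\le s\eta\rho\Gamma^2h\le\frac{\rho\Gamma^3h}L\le\frac1{50\Gamma}\le\frac{\|Jw\|_2}{50}.$$
Fact 1 gives $\|P(x^s)-P(z^s)\|\le2L_1\Gamma h/\gamma\le1/25$. Consequently
$$\|(I-P(x^s))\tilde Jw\|_2\le\tfrac3{50}\|Jw\|_2,\qquad\|\tilde Jw\|_2\ge\tfrac{49}{50}\|Jw\|_2 .$$
We also have
$$|\alpha|/\Gamma\le\|\tilde x^s-x^s\|_2\le\Gamma h\le\gamma/(50L_1).$$
So Lemma 1 applies from time $s$, and yields
$$|\alpha|\le\alpha_*:=\frac{6\theta\Gamma}\gamma e^{-\eta\gamma N/2}\le\frac{6\theta}{\gamma\,\Gamma^4\,\Xi}.$$

**Volume.** The cube has side $h/\sqrt D$. Its projection onto $w^\perp$ has volume at most $\sqrt D\,(h/\sqrt D)^{D-1}$. By Fubini's theorem and the definition of $\Xi$,
$$\frac{\operatorname{vol}(\mathcal Q\cap\mathcal E)}{\operatorname{vol}(\mathcal Q)}\le\frac{D\alpha_*}h\le0.3\,\delta .$$

**Probability.** By Markov's inequality, $x^0$ lies in the ball of radius $\sigma\sqrt D/\delta$ around $\bar x$ with probability at least $1-\delta$. On a cube that meets this ball, the logarithm of the Gaussian density varies by at most $h(\sigma\sqrt D/\delta+h)/\sigma^2\le1$. Summing over these cubes gives
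$$\mathbb P(x^0\in\mathcal E)\le\delta+0.3e\,\delta\le2\delta .$$

## Appendix D. Proof of Lemma 3

(i) A derivative of order at most three involves $X$ and at most three directions, hence at most $4r$ columns. One orthogonal map fixing $e_1,\dots,e_k$ moves them all into $\mathbb R^{n_0}$. So the bounds for $F_{n_0}$ apply.

(ii) We may move $X$ so that only its first $k+r$ rows are nonzero. Sign changes and permutations of the remaining rows fix $X$ and preserve $F$. Hence the gradient vanishes on those rows, and the Hessian is block diagonal. It has one block for the first $k+r$ rows, and the same $r\times r$ block for each remaining row. Neither block depends on $n$.

(iii) This follows from compactness in dimension $n_0$, together with (ii).

(iv) If $\|X\|_F\le R-c_0$, the step has length at most $c_0$ when $\eta$ is small. Otherwise $\langle\nabla f(X),X\rangle\ge c_0$, and for small $\eta$
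$$\|X-\eta\nabla f(X)\|_F^2\le\|X\|_F^2-2\eta c_0+\eta^2\|\nabla f(X)\|_F^2\le\|X\|_F^2 .$$

## Appendix E. Proof of Lemma 4

Cover the ball in dimension $n_0$ by finitely many neighborhoods from Fact 2. This gives a finite set $\mathcal V\subset\mathbb R$ and constants $c_1>0$, $a\in(0,1)$ with
$$\|\nabla F(X)\|_F\ge c_1\operatorname{dist}(F(X),\mathcal V)^a\qquad\text{on }\mathcal B .$$
By Lemma 3(ii), this holds for every $n$.

Let $\psi$ be a primitive of $v\mapsto(\epsilon+c_1\operatorname{dist}(v,\mathcal V)^a)^{-1}$. Since $a<1$, the oscillation of $\psi\circ F$ on $\mathcal B$ is at most a constant $C_1/4$ that does not depend on $\epsilon$. On $\mathcal B$ we have
$$\frac1{\epsilon+\|\nabla F\|_F}\le\psi'(F)\le\frac1\epsilon .$$

Put $g=\|\nabla f(X^t)\|_F$, and consider $X(u)=X^t-u\nabla f(X^t)$ for $0\le u\le\eta$. On this segment, $\|\nabla F(X(u))-\nabla f(X^t)\|_F\le\epsilon+g/4$.

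- If $g\ge4\epsilon$, then $dF/du\le-g^2/2$ and $\psi'(F)\ge1/(2g)$. So $d\psi(F)/du\le-g/4$.
- If $g<4\epsilon$, then $dF/du\le\epsilon g$. So $d\psi(F)/du\le g\le-g/4+5\epsilon$.

Integrating over $u$ and summing over $t<T$ proves the lemma.

## Appendix F. Proof of Lemma 5

The ridge term cancels in the differences, so assume that $\lambda=0$. The Hessian has Lipschitz constant $\lesssim\max_i\|a_i\|_2^3\lesssim n^{3/2}$.

Take a $\phi^{-1}$-net of $\mathcal B$ for $X$, and a $1/4$-net of the unit sphere for the direction $V$. There are $e^{O(n\log\phi)}$ pairs. For each pair, the variables
$$\langle\nabla\ell(X^\top a_i,y_i),V^\top a_i\rangle\qquad\text{and}\qquad\nabla^2\ell(X^\top a_i,y_i)[V^\top a_i,V^\top a_i]$$
have bounded sub-exponential norms. Bernstein's inequality and a union bound give the claim at all net points $X$.

Let $A$ have rows $a_i^\top$, and let $A_I$ be its restriction to the rows in $I$. There are $e^{O(n\log\phi)}$ sets $I$ with $|I|\le9n$. By Fact 3, with the required probability,
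$$\|A\|\le3\sqrt m,\qquad\max_{|I|\le9n}\|A_I\|^2\lesssim n\log\phi .$$
The first bound makes $\nabla f$ Lipschitz with a bounded constant. The same holds for $\nabla\mathbb Ef$ and $\nabla^2\mathbb Ef$.

It remains to compare $\nabla^2f(X)$ and $\nabla^2f(X')$ when $\|X-X'\|_F\le1/\phi$. The set
$$I=\{i:\|(X-X')^\top a_i\|_2>\phi^{-1/2}\}$$
has at most $9m/\phi=9n$ elements. The other indices contribute $O(\phi^{-1/2})$ to the difference, because $\nabla^3\ell$ is bounded. The indices in $I$ contribute $O(\|A_I\|^2/m)=O(\log\phi/\phi)$, because $\nabla^2\ell$ is bounded.

## Appendix G. Proof of Lemma 6

Put $\tau=\beta\operatorname{tr}(XX^\top-M)$. Then $\nabla F(X)=(XX^\top-M+\tau I)X$ and
$$\nabla^2F(X)[V,V]=\langle XX^\top-M+\tau I,VV^\top\rangle+\tfrac12\|XV^\top+VX^\top\|_F^2+2\beta\langle X,V\rangle^2.\tag{7}$$

**Critical points.** Let $X=\sum_{j\le r'}s_jv_jw_j^\top$ be the singular value decomposition of a critical point of rank $r'$. The equation $\nabla F(X)=0$ says that $v_j$ is an eigenvector of $M$ with eigenvalue $\mu_j=s_j^2+\tau$. Hence
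$$(1+\beta r')\tau=\beta\Big(\sum_j\mu_j-\operatorname{tr}M\Big)\le0 .\tag{8}$$
The list $(\mu_j)$ therefore determines $\tau$ and the $s_j$. Two critical points with the same list are related by $X\mapsto OXO'$, where $O,O'$ are orthogonal and $O$ commutes with $M$. Such maps preserve $F$. So only finitely many Hessian spectra occur at critical points, and $F$ is gapped.

**Negative curvature.** If $X$ and $M$ have the same range, (8) gives $\tau=0$ and $XX^\top=M$. Otherwise, $M$ has a unit eigenvector $u$ orthogonal to the range of $X$, with eigenvalue $\lambda>0$. For $V=uw^\top$ with $\|w\|_2=1$, the form (7) equals $\|Xw\|_2^2+\tau-\lambda$.

- If $r'<r$, take $w\in\ker X$. The form is $\tau-\lambda<0$.
- If $r'=r$, some $\mu_j$ is zero. Take $w=w_j$. The form is $-\lambda<0$.

**Curvature at the truth.** Let $Y=UO$ be the nearest point to $X$. Optimality of $O$ makes $Y^\top E$ symmetric. By (7),
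$$\nabla^2F(Y)[E,E]\ge\|YE^\top\|_F^2+\operatorname{tr}\big((Y^\top E)^2\big)\ge\|E\|_F^2/\kappa .$$

## Appendix H. Proof of Lemma 7

Let $C_0$ and then $C_2$ be large constants. We use the following norms and parameters.

- In (Q), let $\Lambda=C_0\sqrt{\log n}$ and $\|x\|_*=\max\{\|x\|_2,\ \max_i|a_i^\top x|/\Lambda\}$. Put $B_0=2$ and $\epsilon_0=C_2\sqrt{\log^3n/\phi}$.
- In (M), let $\|x\|_*=\sqrt n\|x\|_\infty$. Put $B_0=C_0\sqrt{\log n}$ and $\epsilon_0=C_2\sqrt{\log n/\phi}$.

In both cases $\|x\|_2\le\|x\|_*\le\sqrt n\|x\|_2$.

### H.1 Tree vectors

The *tree vectors* of size $0$ are the $b_j/B_0$. If $x,y,z$ are tree vectors of sizes $s_1,s_2,s_3$, then
$$v=\frac{N(x,y,z)}{30\epsilon_0}$$
is a tree vector of size $s_1+s_2+s_3+1$. Let $s_0=\lceil\log_2n\rceil$. We consider only sizes up to $3s_0+1$. There are at most $7^s(2r)^{2s+1}$ labeled trees of size $s$, and so $n^{O(1)}$ in total.

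We next define leave-one-out versions. In (Q), obtain $N^{(l)}$ from $N$ by deleting the $l$th term of the empirical sum, so that
$$(N-N^{(l)})(x,y,z)=\frac1{2m}(a_l^\top x)(a_l^\top y)(a_l^\top z)a_l .$$
In (M), we have $N(x,y,z)=x\circ W(y\circ z)$, where $\circ$ is the entrywise product and $W_{ij}=p^{-1}\mathbf 1_{\{(i,j)\in\Omega\}}-1$.  Obtain $W^{(l)}$, and from it $N^{(l)}$, by setting row and column $l$ of $W$ to zero.

Let $v^{(l)}$ be the vector built from the same labeled tree as $v$, using $N^{(l)}$. We prove by induction on the size that
$$\|v\|_*\le1,\qquad\max_l\|v-v^{(l)}\|_2\le n^{-1/2}.\tag{9}$$
Note that (9) implies $\|v^{(l)}\|_*\le2$. In the induction step, $x,y,z$ denote the three children of $v$, and primes denote their $l$th leave-one-out versions.

### H.2 Quadratic equations

The vector $v^{(l)}$ is independent of $a_l$. By a union bound, with probability $1-O(n^{-10})$,
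$$|a_l^\top v^{(l)}|\le\Lambda\|v^{(l)}\|_2\quad\text{for all }l\text{ and all trees},\qquad\|e_1\|_*=1 .\tag{10}$$
This gives (9) for size $0$.

If $\|x\|_*\le1$, the vectors $x_\pm=x\pm2e_1$ have length between $1$ and $3$, and satisfy $\max_i|a_i^\top x_\pm|\le3\Lambda$. So Fact 4 applies to them and to $e_1$. Since
$$2xx^\top=x_+x_+^\top+x_-x_-^\top-8e_1e_1^\top,$$
it bounds $\|\mathcal N(xx^\top)\|$. By polarization, for large $C_2$,
$$\|N(x,y,z)\|_2\le\epsilon_0\|x\|_*\|y\|_*\|z\|_2\qquad\text{for all }x,y,z.\tag{11}$$
Here $N$ is symmetric in its three arguments. We may also assume that $\epsilon_0\ge\Lambda^3/\phi$.

For the induction step, (11) gives $\|v\|_2\le1/30$. Replacing the three arguments one at a time, and then removing the $l$th summand, we get
$$30\epsilon_0\|v-v^{(l)}\|_2\le\frac{(1+2+4)\epsilon_0}{\sqrt n}+\frac{8\Lambda^3\sqrt n}m\le\frac{15\epsilon_0}{\sqrt n}.$$
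Together with (10), this yields
$$|a_l^\top v|\le\Lambda\|v^{(l)}\|_2+2\sqrt n\,\|v-v^{(l)}\|_2\le\Lambda\Big(\frac1{30}+\frac1{2\sqrt n}\Big)+1\le\Lambda .$$
This proves (9).

### H.3 Matrix completion

The matrix Bernstein inequality gives $\|W\|\le n\epsilon_0$. Row $l$ of $W$ is independent of $W^{(l)}$. So the scalar Bernstein inequality and a union bound give
$$\big|[W(y^{(l)}\circ z^{(l)})]_l\big|\le\epsilon_0\|y^{(l)}\|_*\|z^{(l)}\|_*$$
for all $l$ and all pairs of trees. Both events have probability $1-O(n^{-10})$.

The bounds (9) are clear for size $0$. If tree vectors $y,z$ satisfy (9), then $\|y\circ z-y'\circ z'\|_2\le3/n$. Applying the two estimates above for each $l$ gives
$$\|W(y\circ z)\|_\infty\le4\epsilon_0+3\epsilon_0=7\epsilon_0 .\tag{12}$$
In the induction step, it follows that $\|v\|_*\le7/30$. Next,
$$30\epsilon_0(v-v^{(l)})=(x-x')\circ W(y\circ z)+x'\circ W(y\circ z-y'\circ z')+x'\circ(W-W^{(l)})(y'\circ z').$$
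The first two terms have length at most $7\epsilon_0/\sqrt n$ and $6\epsilon_0/\sqrt n$. For the third,
$$\|(W-W^{(l)})(y'\circ z')\|_2\le\big|[W(y'\circ z')]_l\big|+\|W\|\,|y'_lz'_l|\le8\epsilon_0 ,$$
so its length is at most $16\epsilon_0/\sqrt n$. The total is $29\epsilon_0/\sqrt n$, which proves (9).

We also record two direct consequences of $\|W\|\le n\epsilon_0$. First, (11) holds in this model too, and $N$ is symmetric in its last two arguments. Second, (12) holds whenever $\|y\|_*\le1$ and $\|z\|_2\le1/n$.

### H.4 The norm

Call a vector a *generator* if it has length at most $1/n$, or if it equals $\pm2^{-s}v$ for a tree vector $v$ of size $s\le s_0$. Every generator has $*$-norm at most $1$. Let $\mathcal C$ be the convex hull of the generators.

By (11) and (12), placing two generators in any two slots of $N$ gives a linear map of operator norm at most $7\epsilon_0$.

We claim that $N(x,y,z)/(60\epsilon_0)$ is a generator whenever $x,y,z$ are. If one argument has length at most $1/n$, this follows from the operator norm bound. Otherwise the vector equals $\pm2^{-s}v$ for a tree vector $v$ of size $s\le3s_0+1$. If $s\le s_0$, it is a generator by definition. If $s>s_0$, its length is at most $1/n$ by (9).

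By multilinearity, the operator norm bound extends to $\mathcal C$, and $N(\mathcal C,\mathcal C,\mathcal C)\subseteq60\epsilon_0\mathcal C$. The norm with unit ball $B_0\mathcal C$ therefore satisfies (i)–(iii) with
$$\epsilon=60B_0^2\epsilon_0\lesssim\sqrt{\log^3n/\phi}.$$

## Appendix I. Proof of Lemma 8

**Gradient and Hessian.** Write $M=\sum_{j\le r}\lambda_jb_jb_j^\top$. For $X\in\mathcal G$ with columns $x_j$,
$$\mathcal N(XX^\top-M)z=\sum_{j\le r}\big[N(x_j,x_j,z)-\lambda_jN(b_j,b_j,z)\big].$$
By Lemma 7, the matrix $\mathcal N(XX^\top-M)$ has operator norm at most $\epsilon'=r(B^2+1)\epsilon$, for both $\|\cdot\|_2$ and $\|\cdot\|_\sharp$. This bounds $\nabla f-\nabla F$. The difference of the Hessians is
$$V\mapsto\mathcal N(XX^\top-M)V+\mathcal N(XV^\top+VX^\top)X,$$
and Lemma 7(iii) shows that its norm is $O(\epsilon)$.

**Confinement.** Clearly $X^0\in\mathcal G$. Suppose that $X^s\in\mathcal G$ for all $s<t$, where $t\le T$. Lemma 3(iv) gives $X^t\in\mathcal B$, so it remains to bound the $\sharp$-norms of the columns.

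For $s<t$, put $\mathcal N_s=\mathcal N(X^sX^{s\top}-M)$ and $\tau_s=\beta\operatorname{tr}(X^sX^{s\top}-M)$. The update reads
$$X^{s+1}=X^sK_s+\eta(M-\mathcal N_s)X^s,\qquad K_s=(1-\eta\tau_s)I_r-\eta X^{s\top}X^s .$$
Fix $j\le r$. Define $w_t=e_j$ and, going backward, $w_s=K_sw_{s+1}$. Put $z_s=X^sw_s$ and $\tilde z_s=X^sw_{s+1}$. Then
$$z_{s+1}=z_s+\eta(M-\mathcal N_s)\tilde z_s,\qquad z_s=(1-\eta\tau_s)\tilde z_s-\eta X^sX^{s\top}\tilde z_s .\tag{13}$$
Our goal is $\|z_t\|_\sharp\le B$. For small $\eta$, the second identity gives $\|\tilde z_s-z_s\|_2\lesssim\eta\|z_s\|_2$ and $\|\tilde z_s\|_2\le2\|z_s\|_2$.

*Euclidean bound.* Let $\xi_s$ and $\omega_s$ be the lengths of the components of $z_s$ in the range and in the kernel of $M$. Put $\nu_s=\max\{\xi_s,\omega_s\}$. For small $\eta$ and $\epsilon'$, (13) gives
$$\xi_{s+1}\ge\Big(1+\frac\eta\kappa\Big)\xi_s-\frac\eta{2\kappa}(\xi_s+\omega_s),\qquad\omega_s\le\omega_{s+1}+4\eta\epsilon'\nu_s .$$
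The first inequality implies $\xi_s\le\max\{\xi_{s+1},\omega_s\}$. Combined with the second, it gives $(1-4\eta\epsilon')\nu_s\le\nu_{s+1}$. Since $\nu_t\le R$ and $\epsilon'T$ is small, we obtain $\nu_s\le2R$, and hence
$$\|z_s\|_2\le3R\qquad(0\le s\le t).\tag{14}$$

*Bound in the invariant norm.* Summing (13) gives
$$z_s=z_0+\eta M\sum_{i<s}\tilde z_i-\eta\sum_{i<s}\mathcal N_i\tilde z_i .\tag{15}$$
We bound the three terms in turn.

- By (14) and the assumptions on $X^0$, we have $\|w_0\|_2\le6R$. Hence $\|z_0\|_\sharp\le12\sqrt rR$.
- The middle term lies in the range of $M$. By (14) and (15), its length is at most $6R+6R\eta\epsilon'T\le7R$. So its $\sharp$-norm is at most $7\sqrt rR$.
- Suppose that $\|z_i\|_\sharp\le B$ for all $i<s$. The second identity in (13), together with (14) and $X^i\in\mathcal G$, gives $\|\tilde z_i\|_\sharp\lesssim B$. So the last term has $\sharp$-norm $O(\eta\epsilon'TB)$, which is at most $\sqrt rR$ when $\epsilon T$ is small.

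Induction on $s$ gives $\|z_s\|_\sharp\le20\sqrt rR=B$ for all $s\le t$. Since $z_t=X^te_j$ and $j$ was arbitrary, $X^t\in\mathcal G$. ∎
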